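# Least Degree and Least Block Size for Estimating the Derivative of a Density under Random Censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear wavelet estimator of the $d$th derivative of a density from right censored data depends on the whole sample through its Kaplan–Meier weights. We determine how much of this dependence is needed. Let the density lie in a ball of $B^s_{p,q}[0,T]$ with $p\ge2$ and $s>d$. Let censoring be independent, with an arbitrary unknown law, and let the probability of remaining at risk beyond $T$ be at least a given $\eta\in(0,1)$. Put $\varrho=(1-\sqrt\eta)/(1+\sqrt\eta)$. Among sums of terms that each involve at most $k$ observations, the least $k$ that allows the optimal rate $n^{-2(s-d)/(2s+1)}$ is
$$\frac{s-d}{2s+1}\,\frac{\log n}{\log(1/\varrho)}+O(\log\log n).$$
When the terms must use disjoint blocks, we characterize the sharp leading constant and find exactly when it equals the one above. Kaplan–Meier weights attain neither constant. We also show that, without the smoothness condition, the least worst-case bias of any estimator of $F(T)$ is exactly $(1-\eta)\varrho^n/2$.

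*Key words and phrases:* Besov space, censored data, Chebyshev polynomials, derivative of a density, divide and conquer, minimax lower bound, wavelets.

## 1 Introduction

In a follow-up study, some subjects leave observation before the event of interest occurs. Let $X_1,\dots,X_n$ be i.i.d. nonnegative survival times with distribution function $F$ and density $f$. Let $Y_1,\dots,Y_n$ be i.i.d. nonnegative censoring times with distribution function $G$, independent of the survival times. The data are
$$O_i=(Z_i,\delta_i),\qquad Z_i=X_i\wedge Y_i,\qquad \delta_i=I(X_i\le Y_i).$$
We write $H$ for the distribution function of $Z_1$, and a bar denotes a survival function, so that $\bar H=\bar F\bar G$. The product-limit estimator of $G$ is given by
$$1-\hat G_n(x)=\prod_{i:\,Z_{(i)}\le x}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big).\tag{1.1}$$
The Kaplan–Meier estimator $\hat F_n$ puts mass $\delta_i/\{n(1-\hat G_n(Z_i-))\}$ at $Z_i$.

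Wavelet smoothers of $\hat F_n$ were studied by Li (2003, 2007). Chaubey *et al.* (2010) carried the derivative estimator of Prakasa Rao (1996) over to this setting. For $p\geq2$, their Theorem 3.1 gives the mean integrated squared error rate $n^{-2(s-d)/(2s+1)}$ up to a time $T$ with $\bar H(T)>0$. Shirazi *et al.* (2012) considered block thresholding.

This rate cannot be improved, since it is already optimal for complete data. With complete data, however, it is attained by a sum of functions of single observations. The censored version is linear only in $\hat F_n$, and each weight involves the entire sample. We ask how close to a linear statistic an estimator can be while keeping the rate. The answer limits all methods that average estimates computed on subsamples.

The obstacle is bias. Gill (1980) bounded the bias of $\hat F_n(x)$ by $F(x)H(x)^n$. Zhou (1988) and Stute (1994) studied this bias further, and Stute and Wang (1994) studied its jackknife correction. These results concern particular estimators. Averaging over disjoint blocks has been analysed for particular procedures with complete data, for example by Zhang *et al.* (2015) and Banerjee *et al.* (2019). General bias–variance inequalities are given by Derumigny and Schmidt-Hieber (2023). We know of no earlier determination, over all estimators, of the least bias, degree or block size under unknown censoring.

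Our objective is to find these three quantities. The main tool turns a censored sample into a mixed binomial count, which reduces the problems to the estimation of $1/u$ from a coin with success probability $u$. Behind it lies the Markov–Krein correspondence: formula (4.3) is the formula for the transition measure of a Young diagram in Kerov (1993). Unbiased estimation of an approximating polynomial is an idea of Lepski *et al.* (1999), and Wu and Yang (2019) used Chebyshev polynomials normalized at zero to estimate a support size. Derivatives require a further construction, because the bias of a weight inherits the jumps of $G$.

Section 2 introduces the classes of estimators and the binomial problem. The results are stated in Section 3 and proved in Section 4.

## 2 Preliminaries

Rescale time so that $T=1$. Fix an integer $d\ge0$ and numbers $s>d$, $2\le p\le\infty$, $1\le q\le\infty$, $M>0$ and $0<\eta<1$. Let $\mathcal P$ be the set of pairs $(F,G)$ with
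$$\|f\|_{B^s_{p,q}[0,1]}\le M,\qquad \bar H(1)\ge\eta.\tag{2.1}$$
No regularity of $G$ is assumed. Estimators and the positive constants $c,C$ may depend on the fixed parameters. Put
$$\varrho=\frac{1-\sqrt\eta}{1+\sqrt\eta},\quad \xi=\log\frac1\varrho,\quad t_n=\frac{s-d}{2s+1}\log n,\quad r_n=e^{-2t_n},\quad\gamma=\frac{2d+1}{s-d}.$$
Thus $r_n=n^{-2(s-d)/(2s+1)}$ and $nr_n=e^{\gamma t_n}$.

An estimator has *degree at most $k$* if it has the form
$$\sum_{A\subset\{1,\dots,n\},\ |A|\le k}\varphi_A(O_A),\qquad O_A=(O_i)_{i\in A}.\tag{2.2}$$
The terms are arbitrary $L_2[0,1]$-valued functions, possibly depending on $n$, with finite second moments under every model in $\mathcal P$. Let $\mathcal D_k$ be this class. Let $\mathcal A_k\subset\mathcal D_k$ consist of the sums whose nonzero terms use pairwise disjoint sets $A$. Then $\mathcal D_k$ contains the $U$-statistics of order $k$, and $\mathcal A_k$ contains the divide-and-conquer averages with blocks of size $k$ and arbitrary local estimators. For a class $\mathcal E$, write
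$$R_n(\mathcal E)=\inf_{\hat h\in\mathcal E}\ \sup_{\mathcal P}\ \mathbf E\|\hat h-f^{(d)}\|^2_{L_2[0,1]}.$$

We use an orthonormal wavelet basis $\{\psi_\alpha\}$ of $L_2[0,1]$ with $r>s$ continuous derivatives (Cohen *et al.*, 1993). The level of $\psi_\alpha$ is written $|\alpha|$. Level $0$ consists of the scaling functions, and the other levels are orthogonal to polynomials of degree less than $r$. Level $j$ has $O(2^j)$ functions, supported in intervals $S_\alpha\subset[0,1]$ of length comparable to $2^{-j}$ with bounded overlap. With $\|\cdot\|_{(a)}$ the norm of the Sobolev space $W_2^a[0,1]$,
$$\|\psi_\alpha\|_\infty\le C2^{|\alpha|/2},\qquad\|\psi_\alpha\|_{(a)}\le C2^{a|\alpha|}\quad(a=0,\dots,d).$$

We next describe the binomial problem. Under $\mathbf E_u$, let $\beta_m$ have the law $\mathrm{Bin}(m,u)$. A *rule of length $m\geq1$* is a function $\chi:\{0,\dots,m\}\to\mathbb R$ with $\chi(0)=1$. Define
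$$Q_\chi(u)=\mathbf E_u\chi(\beta_m),\qquad b(\chi)=\max_{\eta\le u\le1}|Q_\chi(u)|,\qquad v(\chi)=\max_{\eta\le u\le1}\mathbf E_u\chi(\beta_m)^2.$$
The polynomial $(1-Q_\chi(u))/u$ approximates $1/u$ with relative error $b(\chi)$. Every real polynomial $Q$ of degree at most $m$ with $Q(0)=1$ comes from exactly one rule of length $m$. Set
$$\zeta=\sup\Big\{\frac1m\log\frac1{b(\chi)}:\ m\ge1,\ \chi\text{ of length }m,\ v(\chi)\,b(\chi)^\gamma\le1\Big\}.\tag{2.3}$$

The *product* of two rules is obtained by applying them to independent trials, multiplying, and conditioning on the total count. Lengths add and polynomials multiply. Both $b$ and $v$ are submultiplicative, the latter by Jensen's inequality. The rule $I(j=0)$ of length $l$ has $b=v=(1-\eta)^l$. Multiplication by this rule is called *padding with $l$ trials*.

Finally, we recall three classical facts (Achieser, 1956; DeVore and Lorentz, 1993). Chebyshev's formula for the approximation of a simple pole gives
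$$\min_{\deg P\le m}\ \max_{\eta\le u\le1}\Big|\frac\eta u-P(u)\Big|=\frac{1-\eta}2\,\varrho^m.\tag{2.4}$$
Markov's inequality says that $\max|P'|\le2m^2\ell^{-1}\max|P|$ on an interval of length $\ell$ when $\deg P\le m$. For the third fact, define the Green function $g\ge0$ by $\cosh g(z)=(|z-\eta|+|z-1|)/(1-\eta)$, so that $g(0)=\xi$. Bernstein's inequality says that
$$|P(z)|\le e^{mg(z)}\max_{[\eta,1]}|P|\qquad(z\in\mathbb C,\ \deg P\le m).\tag{2.5}$$

## 3 Main Results

The first result is an exact formula for every sample size. It concerns bias alone and needs no smoothness.

**Theorem 3.1.** *For all $n\ge1$ and $0<\eta<1$,*
$$\min_{\hat\theta}\ \sup_{\bar H(1)\ge\eta}|\mathbf E\hat\theta-F(1)|=\frac{1-\eta}2\Big(\frac{1-\sqrt\eta}{1+\sqrt\eta}\Big)^n.$$
*The minimum is over integrable functions of $O_1,\dots,O_n$. The supremum is over absolutely continuous $F$ and arbitrary $G$.*

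The remaining results are for the class (2.1), with $p\ge2$ and $s>d$.

**Theorem 3.2.** *For all $1\le k\le n$,*
$$c\,(r_n+\varrho^{2k})\le R_n(\mathcal D_k)\le C\,(r_n+k^C\varrho^{2k}).\tag{3.1}$$
*Hence the rate $r_n$ requires $k\ge t_n/\xi-O(1)$, and it is attained with $k=t_n/\xi+O(\log\log n)$.*

For disjoint blocks, $\zeta$ takes the place of $\xi$.

**Theorem 3.3.** *For all $1\le k\le n$,*
$$R_n(\mathcal A_k)\ge c\,r_n\,k^{-2}(1-\eta)^{k-t_n/\zeta}.\tag{3.2}$$
*For each $\varepsilon>0$, we have $R_n(\mathcal A_k)\le C_\varepsilon r_n$ whenever $(1+\varepsilon)t_n/\zeta\le k\le n$.*

Blocks of size $(1-\varepsilon)t_n/\zeta$ therefore lose a power of $n$. To compare the two thresholds, let
$$\Omega=\sup_{z\le\eta\le u<1}\Big(\frac{\sqrt{\eta-z}+\sqrt{1-z}}{1+\sqrt\eta}\Big)^4\Big(1+\frac{(u-z)^2}{u(1-u)}\Big)^{-1}.\tag{3.3}$$

**Theorem 3.4.**

(i) *We have $\log\frac{1+\eta}{1-\eta}\le\zeta\le\xi$. The equality $\zeta=\xi$ holds if and only if $\Omega\le\varrho^{-\gamma}$. In that case (3.1) also holds for $\mathcal A_k$.*

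(ii) *If $\eta\ge1/4$, then $\Omega\le1$. If $\eta<1/4$, then $\Omega\le4(1-\sqrt\eta)^4/(1-2\eta)^2$, with equality for $\eta\le(3-\sqrt5)/4$.*

(iii) *For fixed $s$ and $d$, as $\eta\to0$, we have $\zeta\asymp\eta$, whereas $\xi\sim2\sqrt\eta$.*

For example, take $d=1$ and $s=5/2$. For $\eta<1/4$, the bound in (ii) is at most $\varrho^{-2}$ exactly when $8\eta-7\sqrt\eta+1\le0$. The two leading constants thus agree exactly when
$$\eta\ge\big((7-\sqrt{17})/16\big)^2\approx0.032.$$
When $\Omega>\varrho^{-\gamma}$, the sharp constant is still (2.3), but we do not have a closed form for it.

Now let $\mathcal K_k$ be the class of estimators $\sum_{|A|=k}\int_0^1K_A(\cdot,y)\,d\hat F_A(y)$. Here $\hat F_A$ is the Kaplan–Meier estimator from $O_A$, and the kernels $K_A$ are bounded and nonrandom. This class contains the subsample averages of the estimator of Chaubey *et al.* (2010), for any wavelet and any resolution.

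**Theorem 3.5.** *For all $1\le k\le n$, we have $R_n(\mathcal K_k)\ge c\,k^{-2}(1-\eta)^{2k}$.*

Since $\log\frac1{1-\eta}<\zeta$, Kaplan–Meier weights miss the optimal block size for every $\eta$. In the example above with $\eta=0.1$, they need asymptotically more than six times as many observations per block as the optimal estimator.

## 4 Proofs

We first prove five lemmas. The first two construct weights, the next two construct the wavelet estimator, and the last controls second moments of rules.

Fix $x$. Order $m$ observations increasingly, and give the $i$th the mark $\epsilon_i=I(Z_{(i)}\le x,\ \delta_{(i)}=0)$. Since $F$ is continuous, tied observations almost surely have equal marks. Start a counter at $0$ and read the marks in the order $i=m,\dots,1$. At step $i$, use independent randomization to move from the current value $j$ to
$$j^+=\begin{cases}0&\text{with probability }(1-\epsilon_i)/(j+1),\\ j+1&\text{otherwise.}\end{cases}$$
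Let $N$ be the final value.

**Lemma 4.1.** *Suppose $\bar H(x)>0$. There is a probability measure $\mu_x$ on $[\bar H(x),1]$, not depending on $m$, such that*
$$m-N\sim\int\mathrm{Bin}(m,u)\,\mu_x(du),\qquad\int\frac{\mu_x(du)}u=\frac1{\bar G(x)}.\tag{4.1}$$
*There are also functions $\kappa_l$ with values in $[0,1]$, not depending on $(F,G)$ or $m$, such that*
$$\mathbf E\Big[\binom Nl\Bigm|\text{data}\Big]=\sum_{|A|=l}\kappa_l(O_A),\qquad\mathbf E\kappa_l=\int(1-u)^l\mu_x(du).\tag{4.2}$$

**Proof.** For $l\ge1$, one step with mark $\epsilon$ satisfies
$$\mathbf E\binom{j^+}l=\Big(1-\frac{1-\epsilon}{j+1}\Big)\binom{j+1}l=\binom jl+\Big(1-\frac{1-\epsilon}l\Big)\binom j{l-1}.$$
For $l$ observations whose marks in increasing order of $Z$ are $\epsilon_1,\dots,\epsilon_l$, put
$$\kappa_l=\prod_{i=1}^l\Big(1-\frac{1-\epsilon_i}{l-i+1}\Big).$$
The sums $\sum_{|A|=l}\kappa_l(O_A)$ obey the same recursion when a new smallest observation is added. This proves the first identity in (4.2).

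Hence $\mathbf E\binom Nl=\binom ml\mathbf E\kappa_l$, and the $l$th moment of $N/m$ tends to $\mathbf E\kappa_l$ as $m\to\infty$. So $1-N/m$ converges in law to a measure $\mu_x$ satisfying the second identity. Factorial moments determine a law on $\{0,\dots,m\}$, which gives the first part of (4.1).

Let $m'$ be the number of $Z_i\le x$. The counter stays at zero while $i>m'$, so $N\le m'$. Thus $\mu_x$ is carried by $[\bar H(x),1]$. For $z>j+1$, checking $\epsilon=0$ and $\epsilon=1$ separately gives
$$\mathbf E\frac z{z-j^+}=\Big(1+\frac\epsilon{z-1}\Big)\frac{z-1}{z-1-j}.$$
By induction,
$$\mathbf E\Big[\frac z{z-N}\Bigm|\text{data}\Big]=\prod_{i=1}^{m'}\Big(1+\frac{\epsilon_i}{z-i}\Big)\qquad(z>m').\tag{4.3}$$
Take $z=m$ on the event $m'\le m(1-\bar H(x)/2)$, whose probability tends to one. On this event $m/(m-N)\le2/\bar H(x)$. The right side of (4.3) equals $1/(1-\hat G_m(x))$, which tends to $1/\bar G(x)$ by consistency of the product-limit estimator (Stute and Wang, 1993). Taking expectations on the event and letting $m\to\infty$ completes the proof. $\square$

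**Lemma 4.2.** *Fix $L\ge1$. For $x,y_1,\dots,y_L\in[0,1]$, let $w$ be either*
$$\prod_{i=1}^L\bar H(y_i)^{-1}\qquad\text{or}\qquad\bar F(x)\prod_{i=1}^L\bar H(y_i)^{-1}.$$
*For each rule $\chi$ of length $m$ there is a statistic $W$ of $m$ observations, of degree at most $\deg Q_\chi$, such that, whenever $\bar H(1)\ge\eta$,*
$$|\mathbf EW-w|\le Cm^{K_0}b(\chi),\qquad\mathbf EW^2\le Cm^{K_0}(1+v(\chi)).$$
*Here $K_0$ depends only on $L$. In the first case $W$ does not depend on $x$.*

**Proof.** We first estimate $u^{-a}$ from a coin. Define
$$\omega_1(j)=\frac m{j+1}\{1-\chi(j+1)\},\qquad\omega_{a+1}(j)=-\frac{m-a}a\{\omega_a(j+1)-\omega_a(j)\},$$
and let $P_a(u)=\mathbf E_u\omega_a(\beta_{m-a})$. For $a>m$ use the zero statistic. Then $P_1=(1-Q_\chi)/u$ and $P_{a+1}=-P_a'/a$. So $u^{-a}-P_a$ is a constant multiple of $(Q_\chi/u)^{(a-1)}$. By Markov's inequality, its modulus on $[\eta,1]$ is at most $C_am^{2a}b(\chi)$.

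For second moments, let $p_{l,u}$ be the probability function of $\mathrm{Bin}(l,u)$. We have
$$u\,p_{l-1,u}(j)\le p_{l,u}(j+1),\qquad(1-u)\,p_{l-1,u}(j)\le p_{l,u}(j).$$
If $u>u_0=1-(1-\eta)/l$, then also $p_{l-1,u}\le\eta^{-1}p_{l-1,u_0}$, because $u_0^l\ge\eta$. Hence the maximal second moment of $\omega_1$ over $[\eta,1]$ is at most $Cm^2(1+v(\chi))$. Each step from $\omega_a$ to $\omega_{a+1}$ multiplies the bound by at most $Cm^3$.

Consider the second choice of $w$, and let $a=L+1$. Draw $(\theta_0,\dots,\theta_L)$ uniformly from the simplex. Assign each of $m-a$ observations independently to group $i$ with probability $\theta_i$. In group $i\ge1$, count the observations with $Z>y_i$. In group $0$, take the group size minus its counter $N$. Let $\beta$ be the total.

The measure $\mu_x$ does not depend on the group size. So $\beta$ is mixed binomial, with success probability
$$U=\theta_0U_0+\sum_{i\ge1}\theta_i\bar H(y_i)\in[\eta,1],$$
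where $U_0\sim\mu_x$ is independent of the $\theta_i$. The Dirichlet integral $\mathbf E(\sum_i\theta_iu_i)^{-L-1}=\prod_iu_i^{-1}$ and (4.1) give
$$\mathbf EU^{-a}=\bar G(x)^{-1}\prod_i\bar H(y_i)^{-1}.$$
Let $W$ be $\mathbf E[\omega_a(\beta)\mid\text{data}]$ multiplied by the indicator $I(Z>x)$ of one further observation. Since $\bar H/\bar G=\bar F$, the two bounds follow, the second by Jensen's inequality.

The function $\omega_a$ is a polynomial of degree at most $\deg P_a$ in the number of failures $m-a-\beta$. By Vandermonde's identity and (4.2), $\mathbf E[\binom{m-a-\beta}l\mid\text{data}]$ is a statistic of degree at most $l$. Thus $W$ is zero or has degree at most $\deg P_a+1\le\deg Q_\chi$.

For the first choice of $w$, take $a=L$ and omit group $0$ and the last indicator. $\square$

Let $\lambda=f/\bar F$ be the hazard rate. Over $\mathcal P$, the function $\bar F$ is bounded in $B^{s+1}_{2,\infty}[0,1]$ and is at least $\eta$. So $1/\bar F$ is bounded in that space, whose elements are pointwise multipliers of $B^s_{2,\infty}$ (Runst and Sickel, 1996, Chapters 4 and 5). Therefore $\|\lambda\|_{B^s_{2,\infty}}\le C$. Whitney's local approximation theorem (DeVore and Lorentz, 1993) then gives
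$$\sum_{|\alpha|=j}\ \inf_{\deg P<r}\|\lambda-P\|^2_{L_2(S_\alpha)}\le C2^{-2js}.\tag{4.4}$$

The next lemma obtains the cancellation in a wavelet coefficient before any weight is applied. This prevents a rough $G$ from affecting the derivatives. Norms of measures are total variation norms.

**Lemma 4.3.** *From $r+2$ observations one can compute signed measures $\hat\nu_\alpha$ on $[0,1]^{r+1}$, with means $\nu_\alpha$, such that over $\mathcal P$*
$$\int\frac{\nu_\alpha(d\mathbf y)}{\prod_{i=0}^r\bar H(y_i)}=\int_0^1\lambda\psi_\alpha,\qquad\sum_{|\alpha|=j}\|\nu_\alpha\|^2\le C2^{-2js},\qquad\sum_{|\alpha|=j}\|\hat\nu_\alpha\|\le C2^{j/2}.\tag{4.5}$$

**Proof.** Let $|\alpha|=j$ and cut $S_\alpha$ into $2r$ equal parts. Let $\pi_\alpha$ be the joint density of independent variables $y_0,\dots,y_r$, with $y_0$ uniform on $S_\alpha$ and $y_i$ uniform on part $2i$. Let $\ell_1,\dots,\ell_r$ be the Lagrange polynomials for the nodes $y_1,\dots,y_r$. Put
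$$a_0=|S_\alpha|\psi_\alpha(y_0),\qquad a_i=-a_0\ell_i(y_0)\quad(1\le i\le r),$$
except that $a_1=\dots=a_r=0$ when $j=0$. The nodes are separated, so $|a_i|\le C2^{-j/2}$.

Write $\Delta_\alpha=\sum_ia_i\lambda(y_i)$. The vanishing moments give $\int\Delta_\alpha\pi_\alpha=\int\lambda\psi_\alpha$. For $j\ge1$, subtracting a polynomial $P$ of degree less than $r$ from $\lambda$ leaves $\Delta_\alpha$ unchanged. Hence
$$\int|\Delta_\alpha|\pi_\alpha\le C\|\lambda-P\|_{L_2(S_\alpha)}.$$
For $j=0$ this holds with $P=0$.

Using one observation $(Z,\delta)$ and the times $Z'_0,\dots,Z'_r$ of the others, define
$$\hat\nu_\alpha(d\mathbf y)=\delta\,\pi_\alpha(\mathbf y)\sum_{i=0}^ra_i(\mathbf y)\,\mathrm{Dirac}_Z(dy_i)\prod_{l\ne i}I(Z'_l>y_l)\,dy_l.$$
Uncensored times have subdensity $\lambda\bar H$. So $\nu_\alpha$ has density $\pi_\alpha\Delta_\alpha\prod_i\bar H(y_i)$, and the first two assertions follow with (4.4). The third follows from $\|\hat\nu_\alpha\|\le C2^{j/2}I(Z\in S_\alpha)$. $\square$

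**Lemma 4.4.** *There is an integer $K=K(r,d)$ with the following property. Let $\chi_0,\chi_1,\dots$ be rules of lengths $m_i=O(i+1)$ with*
$$b(\chi_i)=O\big((i+1)^{-K}2^{-i(s-d)}\big),\qquad v(\chi_i)=O\big((i+1)^{-K}2^{i(2d+1)}\big).\tag{4.6}$$
*Let $J\ge0$ and suppose that $k=K+\max_{i\le J}m_i\le n$. Then some estimator in $\mathcal A_k$, of degree at most $K+\max_{i\le J}\deg Q_{\chi_i}$, has maximal risk over $\mathcal P$ at most*
$$C\big(2^{-2J(s-d)}+2^{J(2d+1)}/n\big).$$

**Proof.** Write $\mathcal Ih(x)=\int_0^xh$, and define
$$\mathcal M_0(h_0)=h_0,\qquad\mathcal M_l(h_0,\dots,h_l)=h_0\,\mathcal I\mathcal M_{l-1}(h_1,\dots,h_l).$$
For $a\ge1$, $W_2^a$ is an algebra and $\mathcal I$ maps $W_2^{a-1}$ boundedly into it. Hence
$$\|\mathcal M_l(h_0,\dots,h_l)\|_{(d)}\le C\prod_{t=0}^l\|h_t\|_{(d-t)}\qquad(l\le d).\tag{4.7}$$
Iterating $\bar F=1-\mathcal I(\lambda\bar F)$ gives
$$f=\sum_{l<d}(-1)^l\mathcal M_l(\lambda,\dots,\lambda)+(-1)^d\mathcal M_d(\lambda,\dots,\lambda,\lambda\bar F).\tag{4.8}$$
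For $d=0$ this reads $f=\lambda\bar F$.

Let $w=(w_0,\dots,w_d)$ be bounded functions $w_l(x,\mathbf y_0,\dots,\mathbf y_l)$, of which only $w_d$ may depend on $x$. Define
$$\Phi_j(w)=\sum_{l=0}^d(-1)^l\sum_{|\alpha_0|+\dots+|\alpha_l|=j}\int\mathcal M_l(\psi_{\alpha_0},\dots,\psi_{\alpha_{l-1}},\psi_{\alpha_l}w_l)\prod_{t=0}^l\nu_{\alpha_t}(d\mathbf y_t).$$
Let $w_l^*$ be the product of $1/\bar H$ over all coordinates of $\mathbf y_0,\dots,\mathbf y_l$, multiplied by $\bar F(x)$ when $l=d$. By (4.5), the level $j$ part of $\lambda$ has $W_2^d$ norm $O(2^{-j(s-d)})$. We may therefore expand each $\lambda$ in (4.8), and obtain $f=\sum_j\Phi_j(w^*)$ in $W_2^d$.

*Bias.* Fix the levels $j_t=|\alpha_t|$, and write $j'=j_1+\dots+j_l$. A summand of $\Phi_j(w)$ is supported in $S_{\alpha_0}$. By (4.7), its $W_2^d$ norm is at most
$$C\|w\|_\infty\,2^{dj-j'}\prod_t\|\nu_{\alpha_t}\|.$$
Sum over $\alpha_1,\dots,\alpha_l$ by the triangle inequality, using the consequence $\sum_{|\alpha|=i}\|\nu_\alpha\|\le C2^{i(1/2-s)}$ of (4.5). Then sum the squared norms over $\alpha_0$, using bounded overlap and (4.5). The resulting norm is at most $C\|w\|_\infty2^{-j(s-d)}2^{-j'/2}$. Summation over $j_1,\dots,j_l$ gives
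$$\|\Phi_j(w)\|_{(d)}\le C\|w\|_\infty2^{-j(s-d)}.\tag{4.9}$$

*Second moment.* For $j\le J$ put $i=J-j$. Form $\hat\Phi_j$ by replacing $\nu_{\alpha_t}$ with $\hat\nu_{\alpha_t}$, using a separate group of $r+2$ observations for each $t$. Also replace $w_l$ with the estimator $W_l$ of $w_l^*$ that Lemma 4.2 builds from $\chi_i$ and a further group of $m_i$ observations. By independence,
$$\mathbf E\hat\Phi_j-\Phi_j(w^*)=\Phi_j(\mathbf EW-w^*).$$
Let $\sigma_i^2$ be the bound of Lemma 4.2 for the second moments of the $W_l$. Condition on the measures, and apply (4.7), Minkowski's inequality and the last bound in (4.5). This gives
$$\big(\mathbf E\|\hat\Phi_j\|_{(d)}^2\big)^{1/2}\le C\sigma_i\sum_l\sum_{j_1,\dots,j_l}2^{dj-j'}2^{j/2}\le C\sigma_i2^{j(d+1/2)}.\tag{4.10}$$

*Averaging.* Take $K\ge(d+1)(r+2)$. Split the sample into $\lfloor n/k\rfloor$ blocks of size $k$. For each $j$, split every block into as many groups of size $m_i+K$ as possible. There are at least $n/\{4(m_i+K)\}$ such groups. Average $\hat\Phi_j$ over them, and let $\hat f$ be the sum of these averages over $j\le J$.

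Then $\hat f^{(d)}$ lies in $\mathcal A_k$ and has the stated degree. By (4.9), (4.10) and Lemma 4.2, there is $K_1=K_1(r,d)$ such that
$$\big(\mathbf E\|\hat f-f\|_{(d)}^2\big)^{1/2}\le C2^{-J(s-d)}\Big\{1+\sum_im_i^{K_1}b(\chi_i)2^{i(s-d)}\Big\}+C\frac{2^{J(d+1/2)}}{\sqrt n}\sum_i\frac{m_i^{K_1}\sqrt{1+v(\chi_i)}}{2^{i(d+1/2)}}.$$
Both series converge by (4.6) if $K\ge2K_1+4$. $\square$

Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
$$Q_m(u)=\mathsf T_m\Big(\frac{1+\eta-2u}{1-\eta}\Big)\Big/\mathsf T_m\Big(\frac{1+\eta}{1-\eta}\Big).$$
Then $Q_m(0)=1$ and $\max_{[\eta,1]}|Q_m|\le2\varrho^m$. For $0<u<1$ and $z\in\mathbb C$, let
$$D(u,z)=\frac{|z|^2}u+\frac{|1-z|^2}{1-u}=1+\frac{|z-u|^2}{u(1-u)}.$$

**Lemma 4.5.** *Every rule of length $m$ satisfies*
$$\sup_z\frac{|Q_\chi(z)|^2}{D(u,z)^m}\le\mathbf E_u\chi(\beta_m)^2\le(m+1)\sup_z\frac{|Q_\chi(z)|^2}{D(u,z)^m}.\tag{4.11}$$
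*Moreover,*
$$\Omega=\sup_{z\in\mathbb C,\ \eta\le u<1}\frac{\varrho^2e^{2g(z)}}{D(u,z)}.\tag{4.12}$$
*The rule of length $m$ with polynomial $Q_m$ has $v\le4(m+1)\Omega^m$. For some integer $a=a(\eta)$, the rule of length $am$ with polynomial $Q_m$ has $v\le C$.*

**Proof.** Consider the homogeneous polynomial
$$\sum_j\chi(j)\binom mju^{j/2}(1-u)^{(m-j)/2}z_1^jz_2^{m-j}.$$
On the unit sphere of $\mathbb C^2$, its squared modulus is at most $\mathbf E_u\chi^2$ by Cauchy–Schwarz. Its mean square there is $\mathbf E_u\chi^2/(m+1)$, because the monomials are orthogonal with mean squares $j!(m-j)!/(m+1)!$. At $(z/\sqrt u,(1-z)/\sqrt{1-u})$ the polynomial equals $Q_\chi(z)$. This point has squared length $D(u,z)$, and the multiples of such points are dense in $\mathbb C^2$. This proves (4.11).

For (4.12), fix the value of $g(z)$ and write
$$z=\tfrac{1+\eta}2+\tfrac{1-\eta}2(\cosh g\cos\vartheta+\mathrm i\sinh g\sin\vartheta),\qquad u=\tfrac{1+\eta}2+\tfrac{1-\eta}2\,t.$$
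Direct expansion gives
$$D(u,z)-1=\Big(1-\frac\eta u\Big)\sinh^2g+\frac{(1-\eta)^2(\cos\vartheta-t\cosh g)^2}{4u(1-u)}.$$
If $t\le-1/\cosh g$, this is least at $\cos\vartheta=-1$. Otherwise, replacing $(t,\cos\vartheta)$ by $(-1/\cosh g,-1)$ increases neither term. So it suffices to take real $z\le\eta$. There $\varrho e^{g(z)}=(\sqrt{\eta-z}+\sqrt{1-z})^2/(1+\sqrt\eta)^2$, which proves (4.12).

By (2.5), $|Q_m(z)|\le2\varrho^me^{mg(z)}$, and the first bound on $v$ follows. For the second, note that $\varrho e^{2g}\le1$ near $[\eta,1]$, that $e^{g(z)}\le C(1+|z|)$, and that $D\ge1+4|z-u|^2$. Hence $\varrho e^{2g}\le D^a$ for all $z$ and $u\in[\eta,1)$ if $a$ is large. Then (4.11) gives $v\le4(am+1)\varrho^m\le C$. $\square$

The bias lower bounds all use one family of models. Fix a smooth probability density $\phi$ with compact support in $(1/2,1)$. Let $Y$ have a fixed law on $[0,1/2]$ with probability $1-u$, and a fixed law on $(1,\infty)$ otherwise. Let $X$ have density $\phi$ with probability $y/u$, and a fixed density on $(1,\infty)$ otherwise. Then
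$$O_1\sim P_{u,y}=(1-u)\Pi_0+y\Pi_1+(u-y)\Pi_2,\qquad f=\frac yu\,\phi\ \text{ on }[0,1].\tag{4.13}$$
The laws $\Pi_0,\Pi_1,\Pi_2$ are fixed and mutually singular. They describe early censoring, failure before time $1$, and being at risk beyond time $1$. For a small $c_0\in(0,1]$, the model belongs to $\mathcal P$ throughout the triangle
$$\mathcal T=\{(u,y):\ \eta\le u\le1,\ 0\le y\le c_0(u-\eta)\}.$$

**Proof of Theorem 3.1.** Take $y=u-\eta$ in (4.13). Then $\bar H(1)=\eta$ and $F(1)=1-\eta/u$. The mean of any estimator is a polynomial in $u$ of degree at most $n$. So (2.4) gives the lower bound.

For the upper bound, modify a given model after time $1$. Spread the remaining mass of $F$ uniformly over $[3,4]$. Of the remaining mass of $G$, put $\eta/\bar F(1)$ at $5$ and the rest at $2$. This is possible since $\bar H(1)\ge\eta$. Lemma 4.1, applied to the modified model at $x=2$, gives a probability measure $\mu$ on $[\eta,1]$ with
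$$\int\frac\eta u\,\mu(du)=\bar F(1).$$

Let $O^\circ=O$ if $Z\le1$, and $O^\circ=(2,0)$ otherwise. Let $\Pi$ be the law of an uncensored observation uniform on $[3,4]$. The law of an observation in the modified model is the mean of the computable signed measure
$$\Xi(O)=\mathrm{Dirac}_{O^\circ}+\eta\,(\Pi-\mathrm{Dirac}_{(2,0)}).$$
By (4.2), $\int\kappa_l\,d\Xi(O_1)\cdots d\Xi(O_l)$ is unbiased for $\int(1-u)^l\mu(du)$ when $l\le n$. Thus $1-\int P\,d\mu$ has a bounded unbiased estimator whenever $\deg P\le n$. Choosing the minimizer in (2.4) gives the result. $\square$

**Proof of Theorem 3.2.** The bound $cr_n$ is the classical one for complete data. Take no censoring on $[0,1]$ and $h=1/\lceil n^{1/(2s+1)}\rceil$. Perturb a small constant density on $[0,1]$ by $1/h$ disjoint smooth bumps of mean zero, width $h$, height $ch^s$ and arbitrary signs. Changing one sign has squared Hellinger distance $O(c^2/n)$, so Assouad's lemma gives a risk of order at least $h^{2(s-d)}$ (Tsybakov, 2009, Chapter 2).

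Now let $\hat h\in\mathcal D_k$ have maximal risk $R$, and set
$$\hat\theta=\langle\hat h,\phi^{(d)}\rangle/\|\phi^{(d)}\|_2^2.\tag{4.14}$$
Then $\mathbf E(\hat\theta-y/u)^2\le CR$ on $\mathcal T$. On the edge $y=c_0(u-\eta)$, the mean of $\hat\theta$ is a polynomial in $u$ of degree at most $k$, while $y/u=c_0(1-\eta/u)$. Formula (2.4) gives $R\ge c\varrho^{2k}$.

For the upper bound, let $\chi_i$ be the rule of length $ak_i$ with polynomial $Q_{k_i}$ from Lemma 4.5, where
$$k_i=\big\lceil\{i(s-d)\log2+K\log(i+2)\}/\xi\big\rceil.$$
These rules satisfy (4.6). Apply Lemma 4.4 with the largest $J$ such that $2^J\le n^{1/(2s+1)}$ and $k_J+K\le k$. The estimator has degree at most $k$, and $2^{J(2d+1)}/n\le r_n$. By maximality of $J$,
$$2^{-2J(s-d)}\le C(r_n+k^C\varrho^{2k}).$$
If no such $J$ exists, then $k$ is bounded. If the blocks, of size $O(\log n)$, do not fit into the sample, then $n$ is bounded. In either case the zero estimator suffices. $\square$

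**Proof of Theorem 3.3.** First note that $0<\zeta<\infty$. The padding rules are admissible in (2.3), and (2.5) at $z=0$ gives $\zeta\le\xi$.

*Lower bound.* Let an estimator in $\mathcal A_k$ have maximal risk $R$. The statistic (4.14) is a sum of at most $n$ independent terms. Evaluate each term on the initial observations of one common sample of size $k$, and add. The new statistic has the same mean. By Cauchy–Schwarz, its variance is at most $n\operatorname{Var}\hat\theta$.

Condition it on the numbers $i,j$ of observations of types $\Pi_1,\Pi_2$, which are sufficient in (4.13). We obtain a function $\Psi(i,j)$ such that, on $\mathcal T$,
$$|\mathbf E\Psi-y/u|\le C\sqrt R,\qquad\mathbf E\Psi^2\le C(1+nR).\tag{4.15}$$

The polynomial $V(u,y)=y-u\,\mathbf E\Psi$ has degree at most $k+1$ and is bounded by $C\sqrt R$ on $\mathcal T$. Apply Markov's inequality along the base of $\mathcal T$, and along the segment from $(u,0)$ to the vertex $(1,c_0(1-\eta))$. This gives
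$$|\partial_yV(u,0)|\le Ck^2\sqrt R\qquad(\eta\le u\le1).$$
Differentiating the product measure $P_{u,y}^{\otimes k}$ gives
$$\partial_yV(u,0)=1-ku\,\mathbf E_u\{\Psi(1,\beta_{k-1})-\Psi(0,\beta_{k-1}+1)\}=Q_\chi(u),$$
where $\chi(0)=1$ and $\chi(j)=1-j\{\Psi(1,j-1)-\Psi(0,j)\}$ for $1\le j\le k$. Thus $b(\chi)\le Ck^2\sqrt R$.

Next,
$$\mathbf E_u\chi(\beta_k)^2\le3+3k^2\mathbf E_u\Psi(0,\beta_k)^2+3k^2\mathbf E_u\Psi(1,\beta_{k-1})^2.$$
The first expectation on the right is bounded by (4.15) at $(u,0)$. For the second, move a fraction $1/k$ of the way from $(u,0)$ to the vertex. The observation law there dominates $(1-1/k)P_{u,0}+k^{-1}c_0(1-\eta)\Pi_1$. So the counts $(1,j)$ have probability at least $e^{-1}c_0(1-\eta)\,p_{k-1,u}(j)$, and (4.15) applies again. Hence $v(\chi)\le Ck^2(1+nR)$.

We know that $R\ge cr_n$. With $B=Ck^2R/r_n$ and $C$ large, we therefore have
$$B\ge1,\qquad b(\chi)\le Be^{-t_n},\qquad v(\chi)\le Be^{\gamma t_n}.$$
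Pad $\chi$ with $l=\lceil\log B/\log\frac1{1-\eta}\rceil$ trials. The new rule is admissible in (2.3) and has $b\le e^{-t_n}$. So $k+l\ge t_n/\zeta$, which gives (3.2).

*Upper bound.* Choose a rule $\chi$ of length $m$, admissible in (2.3), with $m^{-1}\log(1/b(\chi))>\zeta/(1+\varepsilon/2)$. Let $\chi_i$ be the product of $\lceil i(s-d)\log2/\log(1/b(\chi))\rceil$ copies of $\chi$, padded with $\lceil K\log(i+2)/\log\frac1{1-\eta}\rceil$ trials. Since $\gamma(s-d)=2d+1$, these rules satisfy (4.6).

Apply Lemma 4.4 with $2^J\le n^{1/(2s+1)}<2^{J+1}$. The risk is $O(r_n)$, and the block size is at most $(1+\varepsilon/2)t_n/\zeta+O(\log\log n)$. The finitely many remaining values of $n$ are absorbed in $C_\varepsilon$. $\square$

**Proof of Theorem 3.4.** (i) We have already seen that $\zeta\le\xi$. The rule of length one with $\chi(1)=-(1-\eta)/(1+\eta)$ has $b=(1-\eta)/(1+\eta)$ and $v\le1$. This gives the lower bound on $\zeta$.

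Suppose $\Omega\le\varrho^{-\gamma}$. By Lemma 4.5, the rule of length $m$ with polynomial $Q_m$ has $b\le2\varrho^m$ and $v\le4(m+1)\varrho^{-\gamma m}$. Padding with $O(\log m)$ trials makes it admissible in (2.3), so $\zeta=\xi$. Padding also produces rules satisfying (4.6) with lengths $i(s-d)\log2/\xi+O(\log(i+2))$. Choosing $J$ as in the proof of Theorem 3.2, with these lengths in place of $k_i$, gives (3.1) for $\mathcal A_k$.

Conversely, suppose $\zeta=\xi$. Take admissible rules, of lengths $m$, with $b^{1/m}\to\varrho$. By (2.5), the functions
$$U(z)=g(z)-m^{-1}\log(|Q_\chi(z)|/b)$$
are nonnegative and superharmonic on the complement of $[\eta,1]$ in the Riemann sphere. Also $U(0)\to0$.

Map this domain conformally onto the unit disc, fixing $0$. The area mean of $U$ is then at most $U(0)$. Hence $U\to0$ almost everywhere along a subsequence. At any point of convergence, (4.11) gives
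$$\frac{\varrho^2e^{2g(z)}}{D(u,z)}=\lim\frac{|Q_\chi(z)|^{2/m}}{D(u,z)}\le\limsup v^{1/m}\le\lim b^{-\gamma/m}=\varrho^{-\gamma}.$$
By continuity and (4.12), $\Omega\le\varrho^{-\gamma}$.

(ii) For $0\le z\le\eta$, the expression in (3.3) is at most one. For $z=-x<0$, we have $D(u,z)\ge(1+2x)^2$, with equality at $u=x/(1+2x)$. So the square root of the expression is at most
$$\frac{(\sqrt{x+\eta}+\sqrt{x+1})^2/(1+\sqrt\eta)^2}{1+2x}.\tag{4.16}$$
The numerator is concave in $x$, with value $1$ and slope $\eta^{-1/2}$ at zero. Thus (4.16) is at most one if $\eta\ge1/4$.

For $\eta<1/4$, use $(1-\eta)(1+2x)=(x+\eta)+(1-2\eta)(x+1)$. By Cauchy–Schwarz, the maximum of (4.16) is $2(1-\sqrt\eta)^2/(1-2\eta)\ge1$, attained at $x=(1-4\eta)/(4\eta)$. The corresponding $u=(1-4\eta)/(2-4\eta)$ is at least $\eta$ when $\eta\le(3-\sqrt5)/4$.

(iii) By (i), $\zeta\ge2\eta$. For the reverse bound, let $L>1$ and consider the disc $|z-\eta|<L\eta$, slit along $[\eta,(L+1)\eta]$. The harmonic measure $h$ of the circle, seen from $0$, depends only on $L$ and tends to zero as $L\to\infty$. Fix $L$ with $h\le1/(2+\gamma)$, and let $\eta\le1/(L+1)$.

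Take a rule of length $m$, admissible in (2.3), with $b<1$. On the slit, $|Q_\chi|\le b$. On the circle, (4.11) at $u=\eta$ gives
$$\log|Q_\chi|\le\tfrac\gamma2\log(1/b)+mL^2\eta.$$
Since $\log|Q_\chi|$ is subharmonic and vanishes at $0$,
$$0\le-(1-h-h\gamma/2)\log(1/b)+mL^2\eta.$$
Therefore $\zeta\le2L^2\eta$. The assertion about $\xi$ follows from its definition. $\square$

**Proof of Theorem 3.5.** In the family (4.13), all censoring on $[0,1]$ occurs before all failures. So on $[0,1]$, $\hat F_A$ is the empirical distribution of the observations not of type $\Pi_0$, and it is zero if there are none. Its mean has density $y'\phi$, where
$$y'=\{1-(1-u)^k\}\,y/u.$$
If $(u,y)\in\mathcal T$, then $(1,y')\in\mathcal T$. Every estimator in $\mathcal K_k$ has the same mean under these two models. Its maximal risk is therefore at least
$$\tfrac14(1-u)^{2k}(y/u)^2\|\phi^{(d)}\|_2^2.$$
Taking $u=\eta+(1-\eta)/(k+1)$ and $y=c_0(u-\eta)$ completes the proof. $\square$
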